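# A Minimum Spanning Tree Oracle for Multiple Vertex Deletions and Vertex Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search for the prize-collecting Steiner tree problem (PCSTP) prices a move by the cost of a minimum spanning tree (MST) on a modified vertex set. This paper gives a deterministic data structure for moves that delete up to $k$ vertices of an undirected graph with $n$ vertices, $m$ edges and arbitrary edge costs. After $\tilde O(k^2m)$ preprocessing, it returns the exact cost and the number of components of the minimum spanning forest in $\tilde O(2^k)$ time, for any move that deletes at most $k$ vertices and adds at most one. The time does not depend on the degrees of these vertices. Further added vertices cost $\tilde O(k^5)$ per incident edge. For deletions alone, $\tilde O(k^4n)$ space suffices, and bottleneck path values are returned in $\tilde O(k^5)$ time. For $k=O(\log n)$, this matches up to logarithmic factors the bounds known for merely deciding whether the deleted vertices disconnect the graph. Already for that question, exponential dependence on $k$ is necessary under the Strong Exponential Time Hypothesis.

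**Keywords:** Prize-collecting Steiner tree, vertex-swap operator, minimum spanning tree, vertex failures, sensitivity oracle.

## 1 Introduction

The PCSTP models the design of a network whose customers may be left unserved at a price. Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, none of them isolated, and $m$ edges. Given edge costs $c_e$ and vertex prizes $p_v$, one seeks a subtree $T=(V_T,E_T)$ that minimizes [2]

$$f(T)=\sum_{e\in E_T}c_e+\sum_{v\notin V_T}p_v. \tag{1}$$

The best tree on a fixed vertex set is an MST, so local search can work on vertex sets. A *move* $(D,A)$ deletes $D\subseteq V_T$ and adds $A\subseteq V\setminus V_T$. To *evaluate* it is to find the number of components of $G[(V_T\setminus D)\cup A]$ and the cost of its minimum spanning forest (MSF). These two numbers give feasibility and, together with the prizes of $D$ and $A$, the new value of (1).

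Uchoa and Werneck [3] evaluate all single additions and all single deletions in $O(m\log n)$ time. Fu and Hao [4] introduced the swap $|D|=|A|=1$ for uniform costs. Ming, Chen, Chen and Fu [1] extended it to arbitrary costs, with total time $O(nm\log n)$ for all swaps. Their method rests on the fact that the repairs for all single deletions can be precomputed together [3, 5, 6].

This approach does not scale to several deletions. There are about $n^k$ sets of $k$ vertices, and deleting one of them may change $\Omega(n)$ tree edges. Dynamic MST algorithms and edge-failure oracles [7, 8, 9] pay for every deleted edge. To our knowledge, no exact oracle with near-linear space and polylogarithmic query time was known for the MST cost in general graphs, even after two vertex deletions.

Much more is known without costs. Following Duan and Pettie [10], pairwise connectivity under vertex failures has nearly optimal oracles [11, 12]. For $k=O(\log n)$, Jiang, Parter and Petruschka [13] decide whether $k$ vertices disconnect the graph, using $\tilde O(n)$ space and $\tilde O(2^k)$ time. Kosinas [14] also counts the components, and Li et al. [15] give further trade-offs and a Steiner version. The MST cost is a weighted sum of component counts over all cost thresholds. Using one counting oracle per threshold, however, multiplies both space and time by the number of distinct costs.

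This paper removes that factor (Theorem 1 and Corollary 1). After $\tilde O(k^2m)$ preprocessing, any move with $|D|\le k$ and $|A|\le1$ is evaluated exactly in $\tilde O(2^k)$ time. For fixed $k$, this is polylogarithmic time per move, in any order and without enumerating the neighborhood. The same bounds hold for any batch of $k$ vertex deletions, edge deletions, edge insertions and cost changes (Corollary 2).

We build on three earlier ideas: the greedy degree-4 forest of Bhattacharya, Farokhnejad, Saranurak and Wang [12], the hierarchy with shortcut edges of [10], and the enumeration of subsets of $D$ used in vertex cut oracles [13, 14]. Two steps are new. First, running the greedy rule in order of cost gives one hierarchy that is valid for all thresholds (Lemma 1). Second, a cancellation identity (Lemma 5) turns the sum over all thresholds into table entries plus a correction. The correction depends only on $\tilde O(k^2)$ vertices, and the same vertices serve every threshold.

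## 2 Method and complexity

Throughout, $1\le k\le n$, and $\tilde O$ hides a power of $\log n$ whose exponent is an absolute constant. Costs are added, subtracted and compared in unit time. We use range trees [17]: $s$ points in fixed dimension can be stored in $\tilde O(s)$ time and space so that any axis-parallel box is tested for emptiness in $\tilde O(1)$ time.

Sort the edges as $e_1,\dots,e_m$, with costs $c_1\le\dots\le c_m$. We call $t$ the *rank* of $e_t$, and all MSFs break ties by rank. For a graph $J$ and a *time* $t\in\{0,\dots,m\}$, let $J_t$ consist of all vertices of $J$ and its edges of rank at most $t$. Let $\kappa$ denote the number of components, and put

$$\langle J\rangle=\sum_{t=0}^m a_t\,\kappa(J_t). \tag{2}$$

We use two weight sequences.

- If $a_m=1$ and all other $a_t$ are $0$, then $\langle J\rangle=\kappa(J)$.
- If $a_t=c_{t+1}-c_t$, where $c_0=c_{m+1}=0$, then $\langle J\rangle=\sum_{t\ge1}c_t(\kappa(J_{t-1})-\kappa(J_t))$. By Kruskal's algorithm this is the cost of $\mathrm{MSF}(J)$ (compare [16]).

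In both cases, the sum of $a_t$ over an interval takes constant time. Everything below is done once for each sequence.

Let $H=G[V_T]$. A *probe* is a set $N\subseteq V(H)$ with a release time $r(x)$ for each $x\in N$. Put $N_t=\{x\in N:r(x)\le t\}$, and

$$\mathrm{Count}(N,D)=\sum_t a_t\cdot\#\{\text{components of }H_t-D\text{ that meet }N_t\}.$$

The *base probe* is $V(H)$ with all release times $0$. The *probe of* $u\notin V_T$ consists of the neighbors $x\in V_T$ of $u$, where $r(x)$ is the rank of $ux$. These probes have total size $O(m)$.

The hierarchy and indexing phases below form the preprocessing. Algorithm 1 then evaluates a move.

**Algorithm 1** Evaluation of one move.

> **Input:** a move $(D,A)$ with $|D|\le k$
> **Output:** $\langle J\rangle$ for $J=G[(V_T\setminus D)\cup A]$
>
> 1. $w\leftarrow \mathrm{Count}(\text{base probe},D)$ // vertex deletion phase
> 2. **if** $A=\emptyset$ **then return** $w$
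> 3. $u\leftarrow$ a vertex of largest degree in $A$
> 4. $w\leftarrow w+\sum_t a_t-\mathrm{Count}(\text{probe of }u,D)$
> 5. build the small graphs $R$ and $R^+$ // vertex addition phase
> 6. **return** $w+\langle R^+\rangle-\langle R\rangle$

**Hierarchy phase:** Given a nonempty set $W\subseteq V(H)$, we grow a forest $F\subseteq H$. It starts with vertex set $W$ and no edges. A vertex is *saturated* once it has degree 4 in $F$. We scan the edges of $H$ by rank, and maintain the graph $Q$ formed by the unsaturated vertices of $H$ and the scanned edges between them.

An edge $xy$ with a saturated end is skipped. Any other edge $xy$ is treated as follows.

1. Suppose the components of $x$ and $y$ in $Q$ both meet $F$, and meet different trees of $F$. In each component, take a path from that end of the edge to $V(F)$, stopping at the first vertex of $F$. The path may be a single vertex. Add both paths and $xy$ to $F$.
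2. In all cases, insert $xy$ into $Q$, and then remove any newly saturated vertices from $Q$.

Let $W'$ be the final set of saturated vertices. Starting from $W_0=V(H)$, we apply this procedure to $W_j$ and obtain $F_j$ and $W_{j+1}=W_j'$. By Lemma 1, $W_L=\emptyset$ for some $L=O(\log n)$.

The *level* of a vertex $x$ is the largest $j$ with $x\in W_j$. A *$(j,t)$-cluster* is a component of the subgraph of $H_t$ induced by the vertices of level at most $j$. The one containing $x$ is denoted by $K_j^t(x)$. The *boundary* $\partial K$ of a $(j,t)$-cluster $K$ is the set of vertices outside $K$ that are adjacent to $K$ in $H_t$. All of them have level greater than $j$.

**Complexity:** The deterministic algorithm of [7] maintains a spanning forest of $Q$ in $O(\log^2 n)$ amortized time per edge update, with $O(1)$ forest changes per update. Each edge enters and leaves $Q$ at most once. Euler-tour trees on this spanning forest find a vertex of $F$ in a given component. ST-trees [18] let us walk toward it in $O(\log n)$ time per step, and every step adds an edge to $F$. A union-find structure identifies the trees of $F$. All levels together take $\tilde O(m)$ time.

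**Indexing phase:** We store four kinds of information for each level $j$.

*Orders.* Root the trees of $F_j$ and number their vertices in preorder, one tree after another. Call this numbering $\alpha_j$. Next, run Kruskal's algorithm on the subgraph of $H$ induced by the levels at most $j$, and let $\pi_j$ be the leaf order of its merge forest. Every $(j,t)$-cluster is an interval of $\pi_j$. Jump pointers in the merge forest give the interval of $K_j^t(x)$, and the largest level in it, in $O(\log n)$ time. A vertex $x$ of level $j$ gets the position $\mathrm{pos}(x)=(j,\alpha_j(x),\pi_j(x))$.

*Lists.* If $x$ has level at most $j$, then $\partial K_j^t(x)$ only grows with $t$. The list $\Lambda_j(x)$ holds the first $k+1$ vertices that enter this boundary (all of them, if there are fewer), with their entry times. Ties are broken arbitrarily. Let $\Lambda_j^t(x)$ be the part that has entered by time $t$. Then

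$$\Lambda_j^t(x)\subseteq\partial K_j^t(x),\qquad |\Lambda_j^t(x)|=\min\{k+1,\ |\partial K_j^t(x)|\}. \tag{3}$$

If $x$ has level greater than $j$, we put $\Lambda_j(x)=\{x\}$, with entry time $0$.

*Links.* For every edge $zz'$ of $H$ with $z$ of level at most $j$, and all $y\in\Lambda_j(z)$ and $y'\in\Lambda_j(z')$, create a *link* $yy'$. It has level $j$ and *anchor* $z$. Its time is the maximum of the rank of $zz'$ and the two entry times. For every $t$ from that time on, both $y$ and $y'$ lie in $\partial K_j^t(z)$.

*Tables.* For each probe $N$ and each set $B$ of at most $k$ vertices, define

$$\Phi_j^N(B)=\sum_t a_t\cdot\#\{(j,t)\text{-clusters }K:\ K\text{ has a vertex of level }j,\ K\cap N_t\ne\emptyset,\ \partial K=B\}.$$

We keep the nonzero entries in a trie, with each $B$ written in sorted order.

Finally, range trees store the following sets of points:

- $\mathrm{pos}(x)$ for each vertex $x$;
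- $(\mathrm{pos}(x),\mathrm{pos}(y),\text{rank})$ for each edge $xy$, and $(\mathrm{pos}(y),\mathrm{pos}(y'),j,\pi_j(z),\text{time})$ for each link, both in either orientation;
- separately for each probe, and for all $x\in N$, $j\ge\mathrm{level}(x)$ and $y\in\Lambda_j(x)$, the points $(\mathrm{pos}(x),r(x))$, $(j,\pi_j(x),r(x))$ and $(\mathrm{pos}(y),j,\pi_j(x),\max\{r(x),\text{entry time of }y\})$.

**Complexity:** The lists of one level are filled in one scan of the edges by rank. When an edge merges two clusters, or joins a cluster to a higher vertex, we compare the lists of its ends in $\tilde O(k)$ time. The members of a cluster with at most $k$ boundary vertices all list the same set. We visit them only when this set grows, so each vertex is visited at most $k+1$ times. There are $O(k^2mL)$ links.

To build $\Phi_j^N$, order $N$ by release time, and charge each counted pair $(K,t)$ to the first vertex of $N\cap K$. A vertex $x\in N$ of level at most $j$ can be charged at time $t$ exactly when three conditions hold:

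- $t\ge r(x)$;
- $K_j^t(x)$ has a vertex of level $j$;
- $K_j^t(x)$ has no earlier vertex of $N$.

Each condition is monotone in $t$, so these times form an interval. Binary search finds it, with the earlier vertices kept in a search tree ordered by $\pi_j$. By (3), the part of this interval where the boundary has at most $k$ vertices splits into at most $k+1$ subintervals, each with a constant and known boundary. Each subinterval contributes to one table entry. A probe therefore takes $\tilde O(k^2|N|)$ time, and the whole phase takes $\tilde O(k^2m)$ time and space.

**Component queries:** Fix a set $D$ with $|D|\le k$, a time $t$ and a probe $N$. Given $x\notin D$, a *component query* returns three facts about the component of $x$ in $H_t-D$: a name that identifies it, its *height* (the largest level in it), and whether it meets $N_t$.

Cut the order $\alpha_j$ just before and just after each $v\in D\cap V(F_j)$, and after the subtree of each child of $v$. This makes at most $6k$ cuts. The vertices of level $j$ in one of the resulting intervals form a *segment*. Segments do not depend on $t$, and each vertex of $D$ is a segment by itself.

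A cluster is *hit* if it meets $D$. A vertex $x\notin D$ of level $j$ is *active* if $K_j^t(x)$ is hit, and *passive* otherwise. A *block* is a nonempty set $(I\cap K)\setminus D$, where $I$ is a segment of level $j$ and $K$ is a hit $(j,t)$-cluster. The blocks partition the active vertices.

A link of level $j$ with anchor $z$ is *valid* if its time is at most $t$ and $K_j^t(z)$ is not hit. In the *block graph*, two blocks are adjacent if an edge of $H_t$ or a valid link joins them. The query is answered by two rules.

1. If $x$ is passive, let $i$ be the largest level for which $K_i^t(x)$ is not hit, and put $P(x)=K_i^t(x)$. If $\Lambda_i^t(x)\subseteq D$, report the component $P(x)$, named by $i$ and its interval. Otherwise replace $x$ by a vertex of $\Lambda_i^t(x)\setminus D$ and apply rule 2.
2. If $x$ is active, take the component of its block in the block graph. The name is the first of these blocks in a fixed order, and the height is their largest level. Report that $N_t$ is met if one of these blocks contains a vertex of $N_t$, or contains a vertex of $\Lambda_j^t(x')$ for some $x'\in N_t$ and $j\ge\mathrm{level}(x')$ with $K_j^t(x')$ not hit.

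**Complexity:** Each level has $O(k)$ segments and at most $k$ hit clusters. So there are $O(k^2L)$ blocks, each described by a box of positions. The clusters that are not hit fill at most $k+1$ intervals of each $\pi_j$. Hence $O(kL)$ emptiness tests decide whether two blocks are adjacent, or whether one block passes the test in rule 2. The block graph takes $\tilde O(k^5)$ time. After that, each query with the same $D$, $t$ and $N$ takes $\tilde O(k^2)$ time.

**Vertex deletion phase:** Let $D_j$ be the set of vertices of $D$ of level greater than $j$. For every segment $I$ of level $j$ and every $v\in D\setminus D_j$, *mark* the vertices of $I$ nearest to $v$ on the left and on the right in the order $\pi_j$, where they exist. The vertex $v$ itself counts as lying on both sides. Let $Y_j$ be the set of marks of level $j$. It has size $O(k^2)$ and does not depend on $t$.

For $D'\in\{D,D_j\}$, let $\lambda_{j,t}(D')$ be the number of components of $H_t-D'$ that have height $j$ and meet both $N_t$ and $Y_j$. We compute

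$$\mathrm{Count}(N,D)=\sum_{j=0}^{L-1}\Big(\sum_{B\subseteq D_j}\Phi_j^N(B)+\sum_t a_t\lambda_{j,t}(D)-\sum_t a_t\lambda_{j,t}(D_j)\Big). \tag{4}$$

**Complexity:** Traversing the tries gives the table entries in $\tilde O(2^k)$ time. Each mark is found by binary search with emptiness tests.

For the sums over $t$, order $Y_j\setminus D'$ and charge each counted component to its first mark. A mark is charged at time $t$ exactly when its component in $H_t-D'$ meets $N_t$, has height at most $j$, and contains no earlier mark. These conditions are monotone in $t$, so the times again form an interval. Binary search with component queries for $D'$ finds it in $\tilde O(k^5)$ time. The phase takes $\tilde O(2^k+k^7)=\tilde O(2^k)$ time.

**Vertex addition phase:** Let $J'=G[(V_T\setminus D)\cup\{u\}]$, and let $d$ be the total degree of $A\setminus\{u\}$ in $G$. Component queries with the probe of $u$ also name the components of $J'_t$. The vertex $u$, and all vertices whose component meets $N_t$, receive the name $u$. All other names are kept.

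Let $M$ be the set of vertices of $J'$ with a neighbor in $A\setminus\{u\}$. Sort $M$ lexicographically by the sequence of names at times $m,m-1,\dots,0$. Let $R$ be the path through $M$ in this order. Each edge of $R$ gets as its rank the first time $t$ at which its ends are connected in $J'_t$. Obtain $R^+$ from $R$ by adding $A\setminus\{u\}$ and the edges of $J$ incident to this set.

**Complexity:** Two vertices have equal names exactly from the time they become connected. One binary search finds the last time at which their names differ, and the names at that time decide the comparison. If their names differ at time $m$, the edge between them is omitted from $R$. Since $|M|\le d$, sorting takes $\tilde O(k^5d)$ time. Kruskal's algorithm gives $\langle R\rangle$ and $\langle R^+\rangle$ in $\tilde O(d)$ time.

**Summary:** Preprocessing takes $\tilde O(k^2m)$ time and space, and Algorithm 1 takes $\tilde O(2^k+k^5d)$ time.

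As an example, let $k=2$, and let $H$ consist of three hubs $v_1,v_2,v_3$ and $s\ge10$ customers. Each customer is joined to the hubs at costs $1$, $2$ and $5$, with the customers taken in the same order at each hub. The customers get level 0 and the hubs level 1. For the base probe and the cost weights, $\Phi_0(\emptyset)=\Phi_0(\{v_1\})=s$ and $\Phi_0(\{v_1,v_2\})=3s$. If $D=\{v_1\}$, level 0 contributes $2s$ to (4) and level 1 contributes $5$. If $D=\{v_1,v_2\}$, they contribute $5s$ and $0$. In both cases nearly the whole tree is replaced, yet no customer is examined.

## 3 Proof of correctness

We first verify the hierarchy, then the component queries, and finally the deletion and addition phases.

**Lemma 1.** The hierarchy procedure produces a forest $F$ of maximum degree at most 4, and $|W'|\le|W|/2$. Moreover, for all $j$ and $t$, any two vertices of level $j$ in one $(j,t)$-cluster are joined in $F_j$ by a path whose ranks are at most $t$.

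*Proof:* We claim that $F$ remains a forest, and that each component of $Q$ meets at most one tree of $F$. This holds initially. If step 1 applies, the two components of $Q$ are distinct. The added edges therefore form a path between two different trees, with all inner vertices new to $F$. The merged component of $Q$ meets only the merged tree, and no other component gains a vertex of $F$. If step 1 does not apply, inserting the edge preserves the claim. So does removing vertices from $Q$.

The ends of an added path are unsaturated and gain one edge each, while its inner vertices get degree 2. So all degrees are at most 4, and all leaves lie in $W$. A forest has at least twice as many leaves as vertices of degree 4, which gives $|W'|\le|W|/2$.

Consider the run on $W_j$ at the moment when all ranks up to $t$ have been scanned. A $(j,t)$-cluster avoids $W_{j+1}$, so it lies within one component of $Q$. Its vertices of level $j$ belong to $W_j$, and hence to a single tree of the current forest. This tree has only scanned edges and remains part of $F_j$. ■

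In Lemmas 2 to 4, the set $D$ and the time $t$ are fixed.

**Lemma 2.** Every block lies within one component of $H_t-D$.

*Proof:* Let $x\ne y$ belong to a block of level $j$. By Lemma 1, they are joined in $F_j$ by a path contained in $H_t$. Let $v\in D\cap V(F_j)$. No cut separates $x$ from $y$, so either both lie outside the subtree of $v$, or both lie in the subtree of one child of $v$. In either case the path avoids $v$. ■

**Lemma 3.** Let $x$ be passive. Every $z\in P(x)$ is passive and has $P(z)=P(x)$, with the same level $i$. Every vertex of $\partial P(x)\setminus D$ is active.

*Proof:* The clusters of $z$ at levels up to $i$ are contained in $P(x)$, so they are not hit. At levels $i$ and above, $z$ and $x$ have the same clusters. This proves the first statement. A vertex $y\in\partial P(x)$ has some level $h>i$, and $K_h^t(y)=K_h^t(x)$. This cluster is hit, by the maximality of $i$. ■

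**Lemma 4.** Two active vertices are connected in $H_t-D$ if and only if their blocks are connected in the block graph. All component queries are answered correctly.

*Proof:* From (3) and $|D|\le k$ we obtain, for $z$ of level at most $i$,

$$\partial K_i^t(z)\not\subseteq D\iff\Lambda_i^t(z)\not\subseteq D. \tag{5}$$

(1) The ends of a valid link lie on the boundary of a cluster that avoids $D$. If both ends are outside $D$, they are therefore connected in $H_t-D$. Together with Lemma 2, this proves the "if" direction.

(2) Conversely, take a path of $H_t-D$ between active vertices and split it at its active vertices. A piece that is a single edge joins equal or adjacent blocks. Any other piece has the form $y,z_1,\dots,z_s,y'$ with all $z_h$ passive. By Lemma 3, all $z_h$ lie in one cluster $P=P(z_1)$, say of level $i$, and $y,y'\in\partial P$. By (5), we can choose $y_h\in\Lambda_i^t(z_h)\setminus D$ for each $h$. These vertices are active by Lemma 3. The edges of the piece generate the links $yy_1,\ y_1y_2,\ \dots,\ y_sy'$, whose ends may coincide. Each has level $i$, an anchor in $P$ and time at most $t$, so each is valid. Hence the blocks of $y$ and $y'$ are connected.

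(3) Rule 1 is correct by (5) and Lemma 3. For rule 2, let $C$ be a component of $H_t-D$ that contains an active vertex. Its name is well defined by parts (1) and (2).

If $x'\in C$ is passive, then $P(x')$ is a proper subset of $C$, so its boundary is not contained in $D$. Let $i$ be the level of $P(x')$. By (5) and Lemma 3, $\Lambda_i^t(x')$ contains an active vertex of $C$, and its level exceeds that of $x'$. So the height of $C$ is attained in a block, and every passive vertex of $C\cap N_t$ is detected. Active vertices of $C\cap N_t$ are detected directly. Conversely, if $K_j^t(x')$ is not hit and $\Lambda_j^t(x')$ meets $C$, then $x'\in C$. ■

**Lemma 5.** Equation (4) holds for every probe $N$ and every $D$ with $|D|\le k$.

*Proof:* Fix $j$ and $t$, and let $D'\in\{D,D_j\}$. A component of $H_t-D'$ of height $j$ lies within a single $(j,t)$-cluster. For such a cluster $K$, let $g(K,D')$ count the components of height $j$ inside $K$ that meet $N_t$. Let $g^*(K,D')$ count those among them that also meet $Y_j$. Then $\sum_K g^*(K,D')=\lambda_{j,t}(D')$.

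The set $D_j$ avoids $K$, so the only possible component of $H_t-D_j$ inside $K$ is $K$ itself. Thus $g(K,D_j)=1$ if $K$ has a vertex of level $j$, meets $N_t$ and satisfies $\partial K\subseteq D_j$. Otherwise $g(K,D_j)=0$. Consequently,

$$\sum_t a_t\sum_K g(K,D_j)=\sum_{B\subseteq D_j}\Phi_j^N(B).$$

It now suffices to show that every $K$ satisfies

$$g(K,D)-g^*(K,D)=g(K,D_j)-g^*(K,D_j), \tag{6}$$

because multiplying (6) by $a_t$ and summing over $K$, $t$ and $j$ gives (4).

(1) Suppose $K$ is not hit. Then $D$ and $D_j$ have the same intersection with $K\cup\partial K$. The components inside $K$ are the same for both sets, and (6) follows.

(2) Suppose $K$ contains some $v\in D$. We show that both sides of (6) vanish. Let $x\in K$ have level $j$, and let $I$ be its segment. The mark $y$ chosen for $I$ and $v$ on the side of $x$ lies between $v$ and $x$ in the order $\pi_j$, ends included. Since $K$ is an interval of $\pi_j$, we have $y\in I\cap K$.

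So $K$ meets $Y_j$ whenever it has a vertex of level $j$, and the right side of (6) is zero. For the left side, take a component of $H_t-D$ of height $j$ inside $K$, and choose $x$ in it. As $x\notin D$, the segment $I$ avoids $D$, so $x$ and $y$ lie in one block. By Lemma 2, the component contains $y$. Hence the left side is zero as well. ■

**Lemma 6.** In the vertex addition phase, for every $t$,

$$\kappa(J_t)-\kappa(J'_t)=\kappa(R^+_t)-\kappa(R_t). \tag{7}$$

*Proof:* Two vertices of $M$ are connected in $J'_t$ exactly when their names agree at all times $m,\dots,t$. So the vertices of $M$ in one component of $J'_t$ are consecutive in the lexicographic order. It follows that $R_t$ and $J'_t$ induce the same partition of $M$. The same vertices and edges are added in passing from $J'_t$ to $J_t$ as in passing from $R_t$ to $R_t^+$, and they attach only to $M$. The number of components therefore changes by the same amount. ■

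**Theorem 1.** Given $G$ with arbitrary edge costs, $V_T\subseteq V$ and $1\le k\le n$, a deterministic algorithm builds in $\tilde O(k^2m)$ time and space a structure with the following worst-case query times, for every $D\subseteq V_T$ with $|D|\le k$.

(a) A move $(D,A)$ is evaluated exactly in $\tilde O(2^k+k^5d)$ time. Here $d$ is the total degree of the vertices of $A$ other than one of largest degree, so $d=0$ if $|A|\le1$.

(b) For distinct $x,y\in V_T\setminus D$, the least possible value of the largest edge cost on an $x$–$y$ path in $H-D$ is found in $\tilde O(k^5)$ time, or it is reported that no such path exists.

(c) The edges in which the new MSF differs from $\mathrm{MSF}(H)$ are listed in $\tilde O(k^5(1+d'))$ time. Here $d'$ is the total degree of $D$ in $\mathrm{MSF}(H)$ plus the total degree of $A$ in $G$.

*Proof:* (a) By Lemmas 4 and 5, the deletion phase computes Count correctly. Step 1 of Algorithm 1 thus gives $\langle H-D\rangle$. At time $t$, adding $u$ replaces the components that meet $N_t$, for the probe of $u$, by a single component. So step 4 gives $\langle J'\rangle$. By Lemma 6, step 6 returns $\langle J\rangle$. The time bounds were shown in Section 2.

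(b) The value is $c_t$ for the first $t$ at which $x$ and $y$ have the same name. Binary search finds this $t$.

(c) Put $T_0=\mathrm{MSF}(H)$. Run the addition phase with $J'=H-D$ and with all of $A$ in place of $A\setminus\{u\}$. Also include in $M$ the surviving neighbors of $D$ in $T_0$. Then $|M|\le d'$, and the proof of Lemma 6 is unchanged. The edge $e_t$ merges at most two components, so each rank occurs at most once in $R^+$. Identify each edge of $R^+$ with the edge of $G$ of the same rank.

We claim that $\mathrm{MSF}(J')$ has the edge set $E(T_0-D)\cup E(R)$. Every edge of this set merges two components when Kruskal's algorithm is run on $J'$, so it belongs to $\mathrm{MSF}(J')$. Conversely, let $e_t=xy$ be an edge of $\mathrm{MSF}(J')$ outside $T_0$. The $x$–$y$ path in $T_0$ has ranks below $t$, so it must meet $D$. Hence $x$ and $y$ are each connected to $M$ in $J'_{t-1}$. The partition of $M$ therefore changes at time $t$, and $e_t\in E(R)$.

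Subtracting (7) at consecutive times now shows that $\mathrm{MSF}(J)$ has the edge set $(E(T_0-D)\setminus E(R))\cup E(\mathrm{MSF}(R^+))$. The changes are read off from this description. ■

**Corollary 1.** For moves with $A=\emptyset$, the queries (a) and (b) need only $\tilde O(k^4n)$ space, with the same preprocessing and query times.

*Proof:* We first sparsify $H$. That few edges suffice is known [19], and we use a standard hashing construction (compare [20]). Number the vertices from $1$ to $n$. For each of the first $2k\lceil\log_2n\rceil+1$ primes $\ell$, and each unordered pair of residues modulo $\ell$ (possibly equal), compute the MSF of the subgraph of $H$ induced by the vertices with these residues. Let $H'$ be the union of these forests. For each prime $\ell=\tilde O(k)$, a vertex or edge lies in at most $\ell$ of the subgraphs. So $H'$ has $\tilde O(k^2n)$ edges and is built in $\tilde O(k^2m)$ time.

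Let $xy$ be an edge of $\mathrm{MSF}(H-D)$. Each of the at most $2k$ differences $x-v$ and $y-v$ with $v\in D$ has at most $\log_2n$ prime divisors. Thus one of our primes divides none of them. The subgraph given by the residues of $x$ and $y$ modulo this prime avoids $D$. It contains no $x$–$y$ path of smaller ranks, so its MSF contains $xy$.

Hence $\mathrm{MSF}(H'-D)=\mathrm{MSF}(H-D)$, and this forest determines the answers to (a) and (b). We apply Theorem 1 to $H'$, with its edges ranked anew. ■

**Corollary 2.** After $\tilde O(k^2m)$ deterministic preprocessing of $G$, the cost and the number of components of the MSF after any batch of at most $k$ vertex deletions, edge deletions, edge insertions and cost changes can be found in $\tilde O(2^k)$ time.

*Proof:* A cost change is a deletion followed by an insertion. Let $H$ be $G$ with every edge subdivided, both halves keeping the rank of the edge. Lemmas 1 to 5 do not require distinct ranks. Delete an edge by deleting its subdivision vertex, and use the probe $V$ with release times $0$. At every time, the components that meet $V$ correspond to those of the graph $J'$ left by the deletions. So (4) gives $\langle J'\rangle$.

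Let $M$ be the set of ends of the inserted edges, and let $R^+$ be $R$ together with these edges. The proof of Lemma 6 applies at every threshold of the merged cost order of old and new edges. This step takes $\tilde O(k^6)=\tilde O(2^k)$ time. ■

## 4 Conclusion

For fixed $k$, any swap that deletes at most $k$ vertices and adds one can be evaluated exactly in polylogarithmic time after near-linear preprocessing, whatever the costs and degrees. Each term of the bound $\tilde O(2^k+k^5d)$ faces a barrier.

The barrier for $2^k$ is known [11, 13]. Take an Orthogonal Vectors instance with two sets of $s$ vectors of dimension $O(\log s)$. Create a vertex for each coordinate, adjacent to a common root. Create a vertex for each vector of the first set, adjacent to its support. Deleting the coordinates outside the support of a vector $b$ disconnects the graph exactly when some vector of the first set is orthogonal to $b$. With our preprocessing time, a query time of $2^{o(k)}n^{o(1)}$ would solve the instance in $s^{1+o(1)}$ time. This would refute the Strong Exponential Time Hypothesis.

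For the term $d$, take $2s$ subsets $S_i$ of a universe of size $s$, and let $V_T$ consist of the universe and a root. Join the root to every element at cost 2. Join an outside vertex $u_i$ to the root at cost 0 and to the elements of $S_i$ at cost 1. The move $(\emptyset,\{u_i,u_j\})$ has MST cost $2s-|S_i\cup S_j|$. Evaluating two additions in polylogarithmic time after near-linear preprocessing would therefore multiply Boolean $s\times s$ matrices in $\tilde O(s^2)$ time.

The hidden logarithmic factors are large, and we make no claim about practical speed. The structure is also static, so it must be rebuilt when the search accepts a move. Reducing the logarithmic factors, and lowering the bottleneck query time to the $\tilde O(k^2)$ known for connectivity [12], remain open.
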